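# On Coordination in Product-Free Lambek Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörre and Manandhar motivate their Lambek calculi with subtyping by Bayer and Johnson's analysis of coordination, but their decidability and context-freeness results do not cover the coordination rule itself. We add this rule, with its ban on undischarged hypotheses in conjuncts, to each of their four product-free calculi. For the associative calculi $\mathsf L$ and $\mathsf{LP}$ a fixed grammar generates a non-recursive language, provided there are arbitrarily many pairwise incomparable basic types. For the nonassociative calculi $\mathsf{NL}$ and $\mathsf{NLP}$ derivability remains decidable, provided the subtype ordering is decidable and is finite, discrete or equipped with computable meets. Both provisos hold for the calculi without subtyping, for Bayer and Johnson's propositional base logic, and for feature logic.

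## 1 Background

Dörre and Manandhar [5] show that a Lambek calculus can be layered over a base logic at little cost. Cut remains eliminable, decidability of the base logic is inherited, and the grammars of the associative calculus remain context-free. Their main linguistic evidence is Bayer and Johnson's account of agreement [1]. That account uses one further rule: two phrases of any common type may be coordinated to a phrase of that type. Bayer and Johnson close by observing that the available terminating proof procedures do not handle this rule and that its computational properties are largely unexplored.

The difficulty is that the common type occurs neither in the lexicon nor in the goal. Pentus [13] characterised when two types have a common supertype. A parser, however, needs one that also fits the rest of the sentence, which may contain other coordinations. Count invariants give necessary conditions [2] [4], and Emms [6] gives a decision procedure for a restricted class of polymorphic grammars. Full second-order quantification is undecidable, with or without permutation [7] [9] [10], but those proofs use quantified formulae designed for the purpose. Here there is only the coordination rule, and the lexicon contains ordinary types built from the two slashes.

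We settle the question for all four calculi of [5]. Under the assumptions stated in the abstract, the dividing line is associativity, and permutation makes no difference. In particular Bayer and Johnson's own logic is undecidable, even for a fixed lexicon.

Section 2 explains the problem informally and Section 3 states the results. Section 4 treats the nonassociative calculi and Section 5 the associative ones. Section 6 discusses consequences and limits. The longest proof is deferred to the appendix.

## 2 Double Coordinations

Consider the following examples from [1].

(1) a. Kim became [wealthy and a Republican].

  b. \*Kim [grew and remained] [wealthy and a Republican].

The natural analysis of a double coordination looks for one complement type $X$ that both complements have and both verbs accept. If the complements have types $A_1,A_2$ and the verbs select for $B_1,B_2$, this means

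$$A_1\le X,\qquad A_2\le X,\qquad X\le B_1,\qquad X\le B_2 .$$

For basic types one can take $X=A_1\vee A_2$. It then suffices to check the four verb–complement pairs separately, and (1b) is rejected because one pair fails.

In a layered logic, however, no base connective may scope over a slash. For complex types, $X$ must itself be built from slashes, and choosing it is a commitment that has to serve every combination of conjuncts. We shall use this commitment as memory. In the associative calculi, a type confined between two fixed bounds can store an arbitrary word. In the nonassociative calculi, over finitely many basic types, it has only finitely many possible values.

## 3 Lambek calculi with coordination

### 3.1 Syntax and main results

We recall the calculi of [5]. Types are built from a preordered set $(\mathcal B,\preceq)$ of basic types by $A/B$ and $B\backslash A$. G-terms are built from types by the binary connective $\odot$. The axioms are $p\Rightarrow p'$ for $p\preceq p'$. The rules are

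$$\frac{V\Rightarrow B\qquad U[A]\Rightarrow C}{U[A/B\odot V]\Rightarrow C}\ (/L)\qquad\qquad\frac{U\odot B\Rightarrow A}{U\Rightarrow A/B}\ (/R),$$

their mirror images, and *Cut*, which is eliminable. This is $\mathsf{NL}$. Taking $\odot$ to be commutative, associative, or both gives $\mathsf{NLP}$, $\mathsf L$ and $\mathsf{LP}$. We write $A\le B$ if $A\Rightarrow B$ is derivable, and call $A,B$ *equivalent* if $A\le B\le A$.

We now also admit *coordinations* $\{V_1\mathbin{\&}V_2\}$ in antecedents. They may be nested, and no structural rule applies to $\&$.

**Definition 1** *A* solution *of $U\Rightarrow C$ assigns a type to each coordination in $U$ so that, once maximal coordinations are replaced by their types,*

1. *each conjunct derives the type of its coordination; and*
2. *$U$ derives $C$.*

*The sequent is derivable if it has a solution.*

This is the rule of [1] in sequent form. Since conjuncts may contain no undischarged hypotheses, they are parts of the original antecedent.

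**Definition 2** *A* grammar *consists of a sentence type $C$ and an assignment of finitely many types to each of finitely many words. There is one further word,* and. *A string is generated if, for some choice of lexical types, it is the left-to-right yield of an antecedent $U$ with $U\Rightarrow C$ derivable, where $\&$ is read as* and.

**Theorem 3 (Undecidability)** *Let $\mathcal B$ contain arbitrarily large finite sets of pairwise incomparable types. For every recursively enumerable $\mathcal S\subseteq\mathbb N$ there are a grammar with one type per lexical word, strings $\xi,\zeta$ and a word $\eta$ such that, in both $\mathsf L$ and $\mathsf{LP}$ with coordination,*

$$\xi\,\eta^n\,\zeta\ \text{ is generated}\quad\text{iff}\quad n\in\mathcal S .$$

*Hence a fixed grammar generates a non-recursive language, and derivability is undecidable.*

**Theorem 4 (Decidability)** *Let $\preceq$ be decidable. Suppose that $\mathcal B$ is finite, or $\preceq$ is equality, or $\mathcal B$ has computable binary meets. Then derivability and membership in the generated language are decidable for $\mathsf{NL}$ and $\mathsf{NLP}$ with coordination.*

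### 3.2 Some properties of the calculi

Let a solution assign $X$ to some coordination. Choose a conjunct in every coordination, keeping the conjuncts that contain the given one. By *Cut* we obtain derivable sequents

$$V\Rightarrow X,\qquad U[X]\Rightarrow C, \tag{2}$$

in which all types except $X$ come from the original sequent.

**Lemma 5** *Suppose the sequents (2) are derivable and the basic types in $V$, $U[\ ]$ and $C$ are pairwise incomparable. Then every basic type in $X$ is equivalent to one of them. This also holds if empty antecedents are allowed.*

PROOF. Interpret types in $\{-\infty,0,+\infty\}$. Let $\odot$ be addition with $-\infty$ absorbing, and let both slashes be its residual. All the calculi are sound for monotone valuations. A type has value $0$ iff all its basic types do.

Give value $0$ to the basic types equivalent to a listed one, $+\infty$ to those strictly above a listed one, and $-\infty$ to the rest. This valuation is monotone, and (2) forces $X$ to have value $0$. □

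When $\preceq$ is equality we call basic types *atoms*. The *count* of a type is the formal sum of its atoms defined by $\chi(p)=p$ and $\chi(A/B)=\chi(B\backslash A)=\chi(A)-\chi(B)$. The two sides of a derivable sequent have equal counts [2].

## 4 The nonassociative calculi

Write $A|B$ for a type with result $A$ and argument $B$, and $A\|B$ for the type with the opposite slash. In $\mathsf{NLP}$ we identify the two slashes.

Define finite sets of types by $\mathrm{Red}(A)=\{A\}$ and by letting $\mathrm{Red}(U\odot V)$ consist of all $A$ such that either

- $A/B\in\mathrm{Red}(U)$ and some $B'\le B$ is in $\mathrm{Red}(V)$, or
- $B\backslash A\in\mathrm{Red}(V)$ and some $B'\le B$ is in $\mathrm{Red}(U)$.

The following is a form of the normalisation results of Buszkowski [3] and Kandulski [8].

**Lemma 6** *$U\Rightarrow C$ is derivable iff $D\le C$ for some $D\in\mathrm{Red}(U)$.*

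PROOF. The "if" direction is clear. For the converse use induction on a cut-free derivation. For $/L$, the first premise gives $A\in\mathrm{Red}(A/B\odot V)$, so $\mathrm{Red}(U[A])\subseteq\mathrm{Red}(U[A/B\odot V])$. For $/R$, the premise gives $D\in\mathrm{Red}(U)$ with $D\odot B\Rightarrow A$, so $D\le A/B$. The other cases are symmetric or trivial. □

Consequently $A\le X_1|X_2$ holds iff

(a) $A=A_1|A_2$ with $A_1\le X_1$ and $X_2\le A_2$; or

(b) $X_2=Z\|Y$ with $A\le Y$ and $Z\le X_1$.

Also, only basic types lie below a basic type. Put $[A,B]=\{X\mid A\le X\le B\}$.

**Theorem 7 (Finite intervals)** *Let $\mathcal B$ be finite. In $\mathsf{NL}$ and $\mathsf{NLP}$, every interval $[A,B]$ is finite up to equivalence, and representatives can be computed.*

PROOF. We use induction on the total size of $A$ and $B$. If $B$ is basic there is nothing to do, so let $B=B_1|B_2$ and $X\in[A,B]$. If $X\le B$ by (b), then $X$ lies between $A$ and a subformula of $B_2$, which is a smaller interval.

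Otherwise $X$ is *regular*, by which we mean $A\le X=X_1|X_2$, $X_1\le B_1$ and $B_2\le X_2$. Apply (a)/(b) to $A\le X$, and in case (b) apply it again to $B_2\le X_2$. This leaves three possibilities.

1. $A=A_1|A_2$, with $X_1\in[A_1,B_1]$ and $X_2\in[B_2,A_2]$.
2. $X_2=Z\|Y$ and $B_2=B_3\|B_4$, with $X_1,Z\in[B_3,B_1]$ and $Y\in[A,B_4]$.
3. $X_2=Z\|Y$, where $Y=Y_1|Y_2$ is regular and $Y_1\le Z\le X_1$.

By the induction hypothesis, cases 1 and 2 give a computable finite set of types up to equivalence. Every regular type arises from one of these by repeating step 3.

Along such a sequence the results increase. Hence they, and the types $Z$, all lie in $[A_1,B_1]$ or all lie in $[B_3,B_1]$. If $X_1\le Y_1$ in a step, then $X$ is equivalent to $Y$: we have $Y\le X$ by (b), and $X\le Y$ by (a), because $Y_2\le Z\|Y$. Such a step can be omitted. The remaining steps strictly increase the result within a smaller interval, so their number has a computable bound. We obtain finitely many candidates and keep those in $[A,B]$. □

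**Proof of Theorem 4.** We first reduce to finite $\mathcal B$. If $\preceq$ is equality, Lemma 5 does this. If there are meets, let $F$ be the meet closure of the basic types in the sequent, and adjoin a new greatest element $\top$. Mapping each basic type to the least element of $F\cup\{\top\}$ above it preserves solutions. No solution contains $\top$, as the proof of Lemma 5 shows with value $0$ on $F$ and $+\infty$ on $\top$. So $F$ suffices.

Now let $X$ be the type of an innermost coordination, and consider (2). By Lemma 6, $X$ lies above a member of $\mathrm{Red}(V)$. If $U[X]=U'[X]\odot V'$, the same lemma gives $U'[X]\Rightarrow C/D$ for some $D\in\mathrm{Red}(V')$, and symmetrically if $V'$ is on the left. Repeating this places $X$ below a member of a computable finite set.

Theorem 7 thus leaves finitely many candidates for $X$. We test each against both conjuncts, substitute it for the coordination, and continue recursively. Membership is decidable because a string is the yield of only finitely many antecedents. □

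## 5 The associative calculi

We write commas for $\odot$. All atoms introduced below are pairwise incomparable basic types.

### 5.1 Patterns

We use words over $\{1,2\}$, and $e$ denotes a letter. For finite words, $w\sqsubseteq w'$ means that they have the same length and $w$ is letterwise at most $w'$. Appending anything to an infinite word leaves it unchanged.

**Definition 8** *Patterns and their instances are defined as follows, where $w,w'$ range over instances of $E,E'$.*

1. *A nonempty finite word is a pattern and is its own only instance.*
2. *$E\,e\,E'$ is a pattern with instances $wew'$.*
3. *$(E\,e)^\circ$ is a pattern with instances $wex$, where $x$ is a finite or infinite prefix of $(we)^\omega$.*

*An instance is* proper *if it is finite and $x$ is nonempty in every use of clause 3.*

Given lists of *lower* and *upper* patterns, a choice of one instance for each is *compatible* if $w\sqsubseteq w'$ for every chosen lower instance $w$ and upper instance $w'$.

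**Lemma 9** *For every recursively enumerable $\mathcal S$ there are nonempty finite lists of lower and upper patterns, depending on $n$ only through one word $uv^n$ in one lower pattern, such that:*

- *if $n\in\mathcal S$, there is a compatible choice of proper instances;*
- *if there is any compatible choice, then $n\in\mathcal S$.*

PROOF. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is a finite system of equations $x=1$, $x+y=z$, $xy=z$ that has a solution in positive integers with $x_0=n+1$ iff $n\in\mathcal S$. We convert it to the four kinds of constraint in the table below, each with distinct unknowns.

Products reduce to squares and sums. Squares are obtained from $x^2+3x+2=\mathrm{lcm}(x+1,x+2)$, an idea going back to J. Robinson [14]. An equation $x+y=z$ becomes $x+h=h'$, $y+h'=h''$, $z+h=h''$ with $h$ large, so we may require the first summand to be smaller than the second. Such a sum is expressed by $2x+2y=2z$ with $2x<z$.

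Take a *track* for each unknown and a private track $\tau$ for each constraint, $k$ tracks in all. A *cell* is a partial assignment of bits to tracks. For example, $[x\bar y]$ assigns 1 to $x$ and 0 to $y$. Let $\Box$ be the empty cell, and let $o$ assign 0 to all unknowns.

Encode a cell by the block $2\,\delta_1\cdots\delta_k\,2\,1^{2k+1}$. Here $\delta_i$ is $12$ for bit 0 and $21$ for bit 1. An undefined bit is $11$ in lower patterns and $22$ in upper patterns. Aligned blocks are related by $\sqsubseteq$ iff their cells agree wherever both are defined.

Put $(oo\Box)^\circ$ and all patterns $([\bar x]^\circ[x])^\circ$ on both lists, and add the following.

| constraint | lower pattern | upper pattern |
|---|---|---|
| $x=j$, a constant | $[\bar x]^{3j-1}[x]\,\Box^\circ$ | |
| $y=2x$ | $[\bar x\bar y]^\circ[x\bar y][\bar x\bar y]^\circ[xy]\,\Box^\circ$ | |
| $x+z=2y$, $x<y$ | $[\bar x]^\circ[x]\,([\bar\tau]^\circ[\tau])^\circ$ | $[\bar x\bar y\bar z]^\circ[x\bar y\bar z][\bar y\bar z\bar\tau]^\circ[y\bar z\tau][\bar z\bar\tau]^\circ[z\tau]\,\Box^\circ$ |
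| $z=\mathrm{lcm}(x,y)$, $x,y<z$ | $([\bar x\bar z]^\circ[x\bar z\tau])^\circ[xyz]\,\Box^\circ$ | $([\bar y\bar z]^\circ[y\bar z\bar\tau])^\circ[xyz]\,\Box^\circ$ |

These fit Definition 8 after splitting first or last letters off blocks. For $x_0=n+1$ we have $u=[\bar x_0]^2$ and $v=[\bar x_0]^3$.

Given an integer solution, put ones on track $x$ exactly at the multiples of $3x$. Filling in the private tracks as the table prescribes gives compatible proper instances with any sufficiently large number of cells.

Conversely, take a compatible choice. Blocks have length $4k+3$. A nonzero shift modulo this length moves position $0$ or position $2k+1$, both of which carry a 2, into the final run of 1s. Comparison with the opposite instance of $(oo\Box)^\circ$ therefore shows that every complete block is aligned. Every repetition that does not end its pattern is followed by a complete block. So all instances are sequences of cells, apart from a possibly incomplete last block.

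The patterns common to both lists now say that track $x$ has ones exactly at the multiples of some number $3\hat x$. The first two rows force their constraints on the numbers $\hat x$. In the third row, $\tau$ is periodic after $3\hat x$ and has its first two ones there at $3\hat y$ and $3\hat z$. In the last row, $3\hat z$ is a common multiple of $3\hat x$ and $3\hat y$, and an earlier one would cause a clash on $\tau$. □

### 5.2 Words as types

Fix five *shared* atoms $s,a,b,c,d$, and put

$$Q=a\backslash((s/b)/c),\qquad \tilde Q=d\backslash(a\backslash s),$$

$$D_0=(s/\tilde Q)/d,\qquad D_1=(s/b)/(a\backslash(s/b)),\qquad D_2=((s/b)/c)/Q,\qquad K_i=D_i\backslash s .$$

Write $\langle A,B\rangle Z$ for $A/(Z\backslash B)$. Lower patterns use the operators on the left below, and upper patterns those on the right.

$$\begin{aligned}
e(Z)&=K_0/(Z\backslash K_e) &\qquad \tilde e(Z)&=(K_0/Z)\backslash K_e\\
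\mathrm{hi}(Z)&=Q/(Z\backslash Q) & \widetilde{\mathrm{hi}}(Z)&=(\tilde Q/Z)\backslash\tilde Q\\
\mathrm{lo}(Z)&=K_0/\widetilde{\mathrm{hi}}(Z\backslash K_1) & \widetilde{\mathrm{lo}}(Z)&=\mathrm{hi}(K_0/Z)\backslash K_2
\end{aligned}$$

For $w=e_1\cdots e_k$ let $w(Z)=e_1(\cdots e_k(Z)\cdots)$, and define $\tilde w(Z)$ likewise.

**Lemma 10** *The following hold in $\mathsf L$.*

1. *If $Z,\Delta\Rightarrow Z'$, then $\langle A,B\rangle Z,\Delta\Rightarrow\langle A,B\rangle Z'$.*
2. *$A/(\langle t,r\rangle B),\ \langle t,r\rangle Z\Rightarrow\langle A,B\rangle Z$.*
3. *$w(K_0/Z)=K_0/\tilde w(Z)$. If $w\sqsubseteq v$, then $w(Z)\le v(Z)$ and $\tilde v(Z)\le\tilde w(Z)$.*
4. *For nonempty $w$, $\mathrm{lo}(Z)\le w(Z)\le\mathrm{hi}(Z)$ and $\widetilde{\mathrm{lo}}(Z)\le\tilde w(Z)\le\widetilde{\mathrm{hi}}(Z)$.*

PROOF. Parts 1 and 2 are direct derivations. So are $a\le D_0$ and $a\le D_1\le D_2$, which give $K_2\le K_1$. Part 3 follows by induction.

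For part 4, we have $D_e,Q,c,b\Rightarrow s$ and hence $Z\backslash Q,c,b\Rightarrow\mathrm{hi}(Z)\backslash K_e$. Together with $a,K_0\Rightarrow s$ this gives $e(\mathrm{hi}(Z))\le\mathrm{hi}(Z)$. Since $Z\le\mathrm{hi}(Z)$, the first upper bound follows. The second follows in the same way from $D_0,d,\tilde Q\Rightarrow s$ and $a,K_e\Rightarrow s$.

For the lower bounds, apply the upper bounds inside $(we)(Z)=K_0/\tilde w(Z\backslash K_e)$ and $\widetilde{ew}(Z)=w(K_0/Z)\backslash K_e$. □

### 5.3 Patterns as phrases

A *marker* $m$ is a pair of fresh atoms $t_m,r_m$. Put

$$R_m(Z)=\langle t_m,r_m\rangle Z,\qquad R^-_m(q)=R_m(\mathrm{lo}(q)),\qquad R^+_m(q)=R_m(\mathrm{hi}(q)),$$

$$C_{mm'}=t_{m'}/R_m(r_{m'}),\qquad G^e_m=K_0/R_m(K_e).$$

By Lemma 10(2), $C_{mm'}$ changes a marker and $G_m^e$ turns a marker into a letter:

$$C_{mm'},R_m(Z)\Rightarrow R_{m'}(Z),\qquad G^e_m,R_m(Z)\Rightarrow e(Z).$$

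Coordinations with more than two conjuncts abbreviate nested binary ones.

**Definition 11** *The* phrase *for a lower pattern, with* port *$(m,q)$, is $\{R^-_m(q)\mathbin{\&}\text{body}\}$. Its atoms other than $t_m,r_m,q$ and the shared atoms are called* internal *and occur nowhere outside it. The body is as follows.*

1. *For a word $u$ it is $R_m(u(q))$. For the distinguished word $uv^n$ it is instead*
$$R_m(u(p)),\ \underbrace{p\backslash v(p),\dots,p\backslash v(p)}_{n},\ p\backslash q .$$
2. *For $E_1\,e\,E_2$ it is*
$$\{H\mathbin{\&}C_{1m}\},\ \ \Pi_1,\ \ q_1\backslash G^e_2,\ \ \Pi_2,$$
*where $\Pi_1,\Pi_2$ are phrases for $E_1,E_2$ with ports $(1,q_1)$ and $(2,q)$.*
3. *For $(E\,e)^\circ$ it is*
$$\{H\mathbin{\&}H'\mathbin{\&}(C_{2m},C_{02})\},\ \ \Pi_0,\ \ M,\ \ Y_1,\ \ S,\ \ Y_2,$$
*where $\Pi_0$ is a phrase for $E$ with port $(0,q_0)$, and*
$$M=q_0\backslash G^e_1,\qquad S=R^-_2(p),\qquad I=p\backslash q,\qquad N=\mathrm{hi}(q)\backslash p,$$
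$$Y_1=\{R^-_1(p)/R^+_2(p)\mathbin{\&}C_{21}\},\qquad Y_2=\{R^+_2(p)\backslash R^-_2(q)\mathbin{\&}I\},$$
$$H'=\big((R^-_m(q)/(R^+_1(p)/N))/M\big)/R^+_0(q_0).$$

The markers $0,1,2$ are fresh in each use of a clause. It remains to define the *guard* $H$. In clauses 2 and 3, call the members of the body after its leading coordination *items*. Each item has a *floor* and a *ceiling*:

- For a plain type, both are the type itself.
- For a phrase with port $(m,q)$, they are $R_m^-(q)$ and $R_m^+(q)$.
- For $Y_1$ and $Y_2$, the floor is the first conjunct. The ceilings are $R_1^+(p)/R_2^-(p)$ and $R_2^-(p)\backslash R_2^+(q)$.

If the items have ceilings $B_1,\dots,B_k$, then $H=(\cdots(R_m^-(q)/B_k)\cdots)/B_1$.

The idea of clause 3 is that $\Pi_0$, $Y_1$ and $Y_2$ store words $u$, $x$ and $y$. The last leading conjunct makes $y$ equal to $uex$, while $H'$ makes $x$ a prefix of $y$. Together they force periodicity.

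Phrases for upper patterns are the mirror images, built from the operators with tildes. In them $\tilde G^e_m=\tilde R_m(K_0)\backslash K_e$.

Let $\Lambda$ be the coordination of the phrases for all lower patterns of Lemma 9, all with port $(m,q)$. Let $\tilde\Lambda$ be that for the upper patterns, with port $(\tilde m,\tilde q)$. Our sequent is

$$\{H\mathbin{\&}(s_0/K_0,\ G^1_m)\},\ \ \Lambda,\ \ q\backslash(K_0/\tilde q),\ \ \tilde\Lambda,\ \ \tilde G^1_{\tilde m}\ \Rightarrow\ s_0. \tag{3}$$

It has four items, with $\Lambda$ and $\tilde\Lambda$ treated like phrases. Its guard has the fresh atom $s_0$ in place of $R_m^-(q)$.

**Lemma 12** *If there is a compatible choice of proper instances, then (3) is derivable in $\mathsf L$.*

PROOF. We show by induction that, for each proper instance $w$, the phrase can receive the type $X=R_m(w(q))$. The items will receive types $X_1,\dots,X_k$ between their floors and ceilings, and the leading coordination receives $(\cdots(X/X_k)\cdots)/X_1$. By Lemma 10(4) this takes care of all floors and guards. Clauses 1 and 2 then follow from Lemma 10(1,2).

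In clause 3 let the instance be $y=uex$. Give $\Pi_0$ the type $R_0(u(q_0))$, and give $Y_1,Y_2$ the types

$$T_1=R_1(x(p))/R_2(x(p)),\qquad T_2=R_2(y(p))\backslash R_2(y(q)).$$

Their conjuncts derive these types by Lemma 10. Since $x$ is nonempty, $T_1,S\Rightarrow R_1(x(p))$. So the first four items derive $R_0(y(p))$. Applying $C_{02}$, $T_2$ and $C_{2m}$ gives $R_m(y(q))$, as the last leading conjunct requires.

For $H'$, note that $S,T_2\Rightarrow R_2(y(q))$ and that $y=xy'$ for some $y'$. Since $y'(q),N\Rightarrow p$, we get $S,T_2,N\Rightarrow R_2(x(p))$. Hence $T_1,S,T_2\Rightarrow R_1^+(p)/N$.

Finally let $w$ be the letterwise maximum of the lower instances. By Lemma 10(3), $\Lambda$ and $\tilde\Lambda$ can receive $R_m(w(q))$ and $\tilde R_{\tilde m}(\tilde w(\tilde q))$. With the second leading conjunct, the antecedent of (3) reduces to

$$s_0/K_0,\quad K_0/\widetilde{1w}(\tilde q),\quad \widetilde{1w}(\tilde q),$$

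which derives $s_0$. □

For the converse, coordinations may receive arbitrary types, including type-raised ones. Let $\mathsf{LP}^*$ be $\mathsf{LP}$ with empty antecedents allowed and $\preceq$ equal to equality.

**Theorem 13** *If (3) is derivable in $\mathsf{LP}^*$, there is a compatible choice of instances.*

(A proof is given in the appendix.)

### 5.4 Fixing the scope of *and*

**Proof of Theorem 3.** A string does not show where its conjuncts begin and end, so we mark them. Process the binary coordinations of (3) from the inside out, using fresh atoms $\lambda,\rho$ for each. In both conjuncts replace the first type $A$ by $\lambda\backslash A$ and then the last type $B$ by $B/\rho$. Put the type $\lambda$ immediately before the coordination and $\rho$ immediately after it.

Introduce one word for each resulting type, and take $s_0$ as sentence type. The yield has the form $\xi\eta^n\zeta$, where $\eta$ has type $p\backslash v(p)$. If $n\in\mathcal S$, this string is generated in $\mathsf L$ by Lemmas 9 and 12, with each coordination type $X$ replaced by $(\lambda\backslash X)/\rho$.

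Conversely, suppose it is generated in $\mathsf{LP}$. By Lemma 5 we may assume that the solution uses only our atoms, so that $\preceq$ is equality. We show from the inside out that all coordinations are the intended ones.

Consider an *and* whose actual conjuncts contain only intended coordinations. Its atom $\lambda$ occurs in three types, none of them inside those coordinations. From left to right, their counts in $\lambda$ are $1,-1,-1$. The first two are adjacent, and the third follows the *and*. The right conjunct thus has count $-1$ in $\lambda$. So does the left conjunct, which must therefore begin at the intended place. Symmetrically, $\rho$ fixes the end of the right conjunct.

Now substitute a theorem $h/h$ for each $\lambda$ and $\rho$. The atom $h$ is chosen as follows, with the columns exchanged on the upper side.

| coordination | for $\lambda$ | for $\rho$ |
|---|---|---|
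| phrase or $\Lambda$, with port $(m,q)$ | $t_m$ | $q$ |
| leading coordination | $t_m$, or $s_0$ in (3) | the atom $t$ of the first item's port |
| $Y_1$ | $t_1$ | $t_1$ |
| $Y_2$ | $q$ | $q$ |

Every added type becomes a theorem of $\mathsf{LP}^*$. Every modified type becomes derivable from its original, because the original contains $h$ and so absorbs $h/h$ (fact F4 of the appendix). By *Cut*, (3) has a solution in $\mathsf{LP}^*$. Theorem 13 and Lemma 9 give $n\in\mathcal S$. □

## 6 Discussion

The results of [5] show that a rich base logic is harmless. Theorem 3 shows that the rule for which the base logic was wanted is not harmless, even when the base logic is trivial. For a suitable fixed lexicon, no computable function of sentence length bounds the size of the coordination types that are needed.

It also follows that the categorial account of coordination differs from the intuition that a coordinated sentence is grammatical iff each choice of conjuncts is. That condition is necessary for derivability, by *Cut*. Being decidable for our grammar, it cannot be sufficient.

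There are two evident remedies. One may fix a finite list of coordinable types, which sets a limit on non-constituent coordination. Or one may give up associativity, in which case Theorem 4 allows the rule to stand at all types. We have not determined the complexity of that problem.

Our results concern the rule of [1], under which conjuncts are islands. We make no claim about the more liberal system in which *and* has the lexical types $(X\backslash X)/X$ and hypotheses may occur in conjuncts. In the calculi with permutation, conjuncts are still substrings adjacent to *and*.

## 7 Conclusion

Over the usual base logics, adding the coordination rule to the four product-free Lambek calculi preserves decidability exactly in the nonassociative cases. Without associativity, a sentence leaves only finitely many relevant choices for the type of each coordination. With associativity, these types can store and compare arbitrarily long words, and a fixed lexicon can express any Diophantine set.

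## Appendix

### Proof of Theorem 13

PRELIMINARIES

We work in $\mathsf{LP}^*$ and fix a solution of (3). Antecedents are multisets, and both slashes are written $\multimap$. For a multiset $\Delta$, the type $\Delta\multimap Z$ has the members of $\Delta$ as additional arguments. The letter $\Theta$ always denotes some multiset of theorems, so $\Theta\multimap Z\le Z$. We treat lower phrases. Upper phrases are handled identically, with $K_0$ and $K_e$ exchanged and tildes added.

Every type has the form $\Delta\multimap h$ for an atom $h$, its *head*. We use the usual long normal derivations. Right rules are applied until the succedent is an atom, the *goal*. Then a hypothesis with that head is *called*, and the other hypotheses are distributed over the premises for its arguments. The call *links* two occurrences of the atom. Derivability is preserved by substitution and by renaming the two ends of a link.

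We use the following facts.

**F1.** The type of a phrase contains none of its internal atoms. This is Lemma 5, with the floor as chosen conjunct.

**F2.** If a theorem is a hypothesis of a derivable sequent, all its atoms occur in the rest of the sequent. This is Lemma 5 with $V$ empty.

**F3.** In any nonempty collection of hypotheses of a derivable sequent, some member has a head that occurs in the rest of the sequent. Indeed, the first member called on a branch needs a goal.

**F4.** If $J,P\Rightarrow P$ and $P$ is a subformula of $X$, then $J,X\Rightarrow X$. This follows by induction on $X$, for either polarity of $P$.

**F5.** $w(\Theta\multimap Z)\le\Theta\multimap w(Z)$, and likewise for $R_m$. This follows from Lemma 10(1).

**F6.** Identifying markers $m$ and $m'$ makes $C_{mm'}$ a theorem. If $W$ does not contain $t_m$, put $W'=W[K_e/r_m]$. The substitution $r_m:=K_e$, $t_m:=W'\multimap K_e$ makes $R_m(W)$ a theorem and turns $G_m^e$ into

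$$((K_e\multimap K_e)\multimap W'\multimap K_e)\multimap K_0\ \ge\ e(W').$$

CEILINGS

In each body the counts of the items are linearly independent, even when restricted to internal atoms. Omitting the atoms $r$ and the port atom $q$, they are

$$t_1+q_1,\ \ -q_1-t_2,\ \ t_2\qquad\text{and}\qquad t_0+q_0,\ \ -q_0-t_1,\ \ t_1-t_2,\ \ t_2+p,\ \ -p .$$

The items of (3) are independent as well. On the atoms $t_m,q,\tilde q,t_{\tilde m}$ their counts are $t_m+q$, $-q-\tilde q$, $t_{\tilde m}+\tilde q$ and $-t_{\tilde m}$.

The internal atoms of $\Lambda$ are those of its phrases. Plain types and the $Y_i$ have none. Relative to an item, call a multiset *detachable* if it occurs among the hypotheses of a derivable sequent whose other formulae contain no internal atom of the item. A detachable multiset has count zero on those atoms. Call a nonempty multiset *connected* if it cannot be split into two or more nonempty detachable parts. Single formulae are connected.

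**Lemma 14** *Let an item have type $X$ and ceiling $B$. If $\Sigma$ is connected, all its heads occur in the item, and $\Sigma\Rightarrow X$, then $\Sigma\Rightarrow B$. The same holds for the phrases in $\Lambda$ and $\tilde\Lambda$.*

PROOF. The last assertion follows from the assertion for $\Lambda$ and $\tilde\Lambda$. For items we proceed from the outside in. Let $\Sigma^+$ consist of $\Sigma$, the guard $H$ and the floors of the other items. For an item of (3), *Cut* gives $\Sigma^+\Rightarrow s_0$.

Otherwise $\Sigma^+$ derives the type of the enclosing phrase, and we claim it is connected relative to that phrase. A splitting into detachable parts would leave $\Sigma$ in one piece, since the added formulae contain no internal atom of our item. A part without $H$ would then have nonzero count on internal atoms, by independence. This proves the claim. The induction hypothesis now gives

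$$\Sigma^+,\ \mathrm{hi}(q)\multimap r_m\ \Rightarrow\ t_m .$$

In both cases only $H$ can be called. Being connected, $\Sigma$ goes into one premise. By independence of the counts, that premise is $\Sigma\Rightarrow B$. □

STORING A WORD

Fix a phrase from clause 3 of Definition 11. Let its type be $X$, and let $X_0,X_1,X_2$ be the types of $\Pi_0,Y_1,Y_2$. A *$q$-type* is a type built from $q$ and the shared atoms. Put $p_1=p$, $p_2=q$ and

$$A_i(Z)=R_2^+(p)\multimap R_i(Z).$$

Then $Y_i$ has floor $A_i(\mathrm{lo}(p_i))$ and ceiling $S\multimap R_i^+(p_i)$. The next lemma finds the stored value inside an arbitrary $X_i$.

**Lemma 15** *For $i=1,2$ there are a $p_i$-type $\Phi_i$ with $\mathrm{lo}(p_i)\le\Phi_i\le\mathrm{hi}(p_i)$ and a type $W_i=\Theta\multimap\Phi_i$, built from $p_i$, $r_i$ and shared atoms, such that*

$$A_i(W_i)\le X_i\qquad\text{and}\qquad J_i,X_i\Rightarrow X_i,\qquad\text{where } J_i=(\Phi_i\multimap r_i)\multimap\Phi_i\multimap r_i .$$

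PROOF. Write $r=r_i$, $U=\mathrm{lo}(p_i)$ and $V=\mathrm{hi}(p_i)$. In a derivation of $A_i(U)\Rightarrow X_i$, the call of $A_i(U)$ introduces the hypothesis $U$ with goal $r$. Follow this hypothesis upwards, and let

$$\Delta,U\Rightarrow r \tag{4}$$

be the last sequent containing it that has goal $r$. The members of $\Delta$ are subformulae of $X_i$. Since $U$ is not called below (4), any $Z$ with $\Delta,Z\Rightarrow r$ satisfies $A_i(Z)\le X_i$.

Take $Z=\Delta\multimap r$. Lemma 14 gives $A_i(Z),S,V\multimap r\Rightarrow t_i$. By F3 the call is to $A_i(Z)$, and counts give the premise $Z,V\multimap r\Rightarrow r$. By F3 the next call is to $Z$. So one member $K$ of $\Delta$ satisfies $V\multimap r\le K$, and all others are theorems. Since $U\le Z$, Lemma 5 shows that $\Delta$ contains only $r$, $p_i$ and shared atoms.

The hypothesis called in (4) is some $P\in\Delta$. Let $\Delta_0,U\Rightarrow\Phi$ be the premise that receives $U$, and let $\Delta_1=\Delta\setminus\Delta_0$. Then $\Delta_1,\Phi\Rightarrow r$. By the choice of (4), the head of $\Phi$ is not $r$. So $\Delta_1$ cannot consist of theorems, and $K\in\Delta_1$.

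It follows that $\Delta_0$ consists of theorems and $U\le\Phi$. It also follows that $V\multimap r,\Phi\Rightarrow r$, whence $\Phi\le V$. By Lemma 5, $\Phi$ is a $p_i$-type.

Put $\Phi_i=\Phi$ and $W_i=\Delta_0\multimap\Phi$. Then $\Delta,W_i\Rightarrow r$, which gives the first sequent. Since $P$ has head $r$ and an argument $\Phi$, we have $J_i,P\Rightarrow P$. The second sequent follows by F4. □

**Lemma 16**

1. *$W_2,N\Rightarrow\Phi_1$.*
2. *Let $T_0$ be a $q_0$-type with $R_0(T_0)\le X_0$. There is a $q$-type $G'\ge e(\Theta\multimap\Phi_1[q/p])$ such that $T_0[G'/q_0]\le\Phi_2$ and $R_m(T_0[G'/q_0])\le X$.*

PROOF. 1. By Lemma 15 and *Cut*,

$$H',\ R_0^-(q_0),\ M,\ C_{21},\ J_1,\ S,\ A_2(W_2)\ \Rightarrow\ X .$$

By independence, a nonempty detachable part without $H'$ could only be $J_1$, and F2 excludes this. So Lemma 14 lets us replace $X$ by $R_m^+(q)$. Then $H'$ is called. Counts determine where the items go, and by F2 the hypothesis $J_1$ goes to the only premise containing both $r_1$ and $p$. That premise is

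$$C_{21},\ J_1,\ S,\ A_2(W_2),\ N,\ \mathrm{hi}(p)\multimap r_1\ \Rightarrow\ t_1 .$$

The call of $C_{21}$ introduces $r_1\multimap r_2$ with goal $t_2$. By F3, $A_2(W_2)$ is called next. By counts and F2, its first premise receives only $S$. In its other premise $r_1\multimap r_2$ must be called, leaving

$$W_2,\ N,\ J_1,\ \mathrm{hi}(p)\multimap r_1\ \Rightarrow\ r_1 .$$

By F2 the call is now to $J_1$, and by counts its premise for $\Phi_1$ is $W_2,N\Rightarrow\Phi_1$.

2\. Use the last leading conjunct, with $R_0(T_0)$ for $\Pi_0$, $A_1(W_1)$ for $Y_1$ and $I$ for $Y_2$. Identify marker $0$ with marker $2$ and substitute $G_1^e$ for $q_0$. This makes $C_{02}$ and $M$ theorems, and by F1 it leaves $X$ unchanged. With $T=T_0[G_1^e/q_0]$ we obtain

$$C_{2m},\ R_2(T),\ A_1(W_1),\ S,\ I\ \Rightarrow\ X . \tag{5}$$

We derive from this the two sequents

$$R_m(T),A_1(W_1),S,I\Rightarrow X\qquad\text{and}\qquad T,A_1(W_1),S,I\Rightarrow\Phi_2 . \tag{6}$$

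In a derivation of (5), a goal $t_1$ can only come from $T$. So $R_2(T)$ is called before $A_1(W_1)$, and its occurrences of $t_2,r_2$ are linked to those of $C_{2m}$. Renaming these two links to $t_m,r_m$ makes $C_{2m}$ a theorem. This gives the first sequent of (6).

For the second, add $J_2$ to the antecedent of (5), as Lemma 15 permits. By counts, a detachable part without $C_{2m}$ lies within $R_2(T),A_1(W_1),J_2$. These have internal heads, so by F3 the part is empty. Lemma 14 therefore lets us replace $X$ by $R_m^+(q)$. The first call is to $C_{2m}$ and, by F3, the second is to $R_2(T)$. We reach

$$T,\ A_1(W_1),\ S,\ I,\ J_2,\ \mathrm{hi}(q)\multimap r_m,\ r_m\multimap r_2\ \Rightarrow\ r_2 .$$

Suppose $r_m\multimap r_2$ were called here. Then $J_2$ could get its goal only from $S$, and $S$ only from $A_1(W_1)$. So some later premise would be $\Gamma,S,J_2\Rightarrow R_2^+(p)$, with $\Gamma$ of count zero. The count in $p$ excludes $I$ from $\Gamma$. Any other available hypothesis containing $q$ has count $-1$ in $q$, so $\Gamma$ does not contain $q$. This contradicts F2.

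Thus $J_2$ is called. By counts, its premise for $\Phi_2$ is the second sequent of (6).

In (6) substitute $p:=q$ and $t_2:=\mathrm{lo}(q)\multimap r_2$. This makes $I$, $S$ and $R_2^+(p)$ theorems. By F5 the hypothesis $A_1(W_1)$ can then be replaced by $R_1(\Theta\multimap\Phi_1[q/p])$. Remove marker $1$ by F6, and finally substitute $s$ for $r_2$. None of these substitutions changes $X$ or $\Phi_2$, and they turn $G_1^e$ into the required $G'$. □

Say that a type $Y$ *carries* a finite word $w$ at $q$ if $w(Z)\le Y$ for some $q$-type $Z\le q$. Such a $Z$ has the form $\Theta\multimap q$. Say that $Y$ carries an infinite word if, for every finite prefix $w$, there is a $q$-type $Z$ with $w(Z)\le Y$. For the type of a phrase with port $(m,q)$, we read $R_m(w(Z))$ for $w(Z)$.

**Lemma 17** *The type of each phrase carries an instance of its pattern.*

PROOF. We use induction on the pattern. By F1, substitutions for internal atoms do not affect the type $X$ of the phrase.

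*Clause 1.* Only $uv^n$ needs an argument. In a derivation of $X$ from the body, rename each link on $p$ to a separate atom. The $n$ middle hypotheses then form a path from the first hypothesis to the last, possibly together with cycles. A cycle is impossible: giving its atoms value $-\infty$ and all others value $0$ would refute the sequent in the model of Lemma 5. Substituting backwards along the path makes all hypotheses but the first theorems, and gives $R_m(uv^n(q))\le X$.

*Clause 2.* The induction hypothesis gives sequents

$$C_{1m},\ R_1(w_1(Z_1)),\ q_1\multimap G_2^e,\ R_2(w_2(Z_2))\ \Rightarrow\ X .$$

Substituting $G_2^e$ for $q_1$ and using F6, we get $R_m(w_1(Z_1[G'/q_1]))\le X$ with $G'\ge ew_2(Z_2)$. If the first instance is infinite, this suffices. Otherwise $Z_1=\Theta\multimap q_1$, and F5 gives $R_m(w_1ew_2(\Theta\multimap Z_2))\le X$.

*Clause 3.* Let $X_0$ carry $u$. If $u$ is infinite, then $X$ carries it by Lemma 16(2). So let $u$ be finite. Lemma 16(2) and F5 give:

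(i) If $x(Z)\le\Phi_1$ for a $p$-type $Z$, then $uex(Z')\le\Phi_2$ and $R_m(uex(Z'))\le X$ for a $q$-type $Z'\le Z[q/p]$.

We claim that Lemma 16(1) gives:

(ii) If $y(Z)\le\Phi_2$ for a $q$-type $Z$, then either $y(Z')\le\Phi_1$ for some $p$-type $Z'$, or $\Phi_1$ carries a prefix of $y$ at $p$.

After changing $Z$ by F5, we have $y(Z),N\Rightarrow\Phi_1$. Follow $N$ upwards in a derivation. Since $\Phi_1$ does not contain $q$, counts force $N$ to be accompanied by a hypothesis $y''(Z)$, where $y=y'y''$. Stop when $y''$ is empty or $N$ is about to be called, at a sequent $\Delta,y''(Z),N\Rightarrow h$. Replacing $y''(Z)$ by the $p$-type $Z'=\Delta\multimap h$ and deleting $N$ gives $y'(Z')\le\Phi_1$. If $y''$ is empty, we are done.

Otherwise $h=p$. Consider the call of $Z'$ in a derivation of $y'(Z')\Rightarrow\mathrm{hi}(p)$. The other hypotheses at that point have total count zero. They are among

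$$a,\ b,\ c,\ d,\ D_i,\ a\multimap b\multimap s,\ Q,\ \tilde Q,\ p\multimap Q,\ p\multimap\tilde Q .$$

All of these have positive weight if $s$ weighs 5 and every other atom weighs 1. So there are no other hypotheses, and $Z'\le p$. This proves (ii).

Start with the empty word and $Z=\Phi_1$, and alternate (i) and (ii). If $\Phi_1$ turns out to carry a finite prefix $x$ of $(ue)^\omega$, then $X$ carries $uex$ by (i). Otherwise (i) applies to every power of $ue$, and $X$ carries $(ue)^\omega$. □

COMPARING THE WORDS

**Proof of Theorem 13.** By Lemma 17, the types $X,\tilde X$ of $\Lambda,\tilde\Lambda$ carry instances of all lower and all upper patterns respectively. It remains to show that any word carried by $X$ and any word carried by $\tilde X$ are finite and related by $\sqsubseteq$.

Let $w,v$ be these words, or long prefixes of them if they are infinite. Thus $R_m(w(Z))\le X$ and $\tilde R_{\tilde m}(\tilde v(\tilde Z))\le\tilde X$. Cut these into (3), using the second leading conjunct. Remove both markers by F6, and substitute $s_0:=K_0$ and $q:=\tilde q\multimap K_0$. With $Z^*$ the resulting instance of $Z$, we obtain

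$$D_0,\ 1w(Z^*),\ \widetilde{1v}(\tilde Z)\ \Rightarrow\ s . \tag{7}$$

The model of Lemma 5, with value $+\infty$ on $b$, $c$ or $d$, shows that $D_0$ is incomparable with $D_1$ and $D_2$, and that $D_2\not\le D_1$.

Consider any sequent $D_i,\ w'(Z^*),\ \tilde v'(\tilde Z)\Rightarrow s$. Its hypotheses have counts $a$, $s-a-\tilde q$ and $\tilde q$. Hence $D_i$ cannot be called, as it needs an argument $b$ or $d$. Moreover, an argument $D_j$ of either other hypothesis must be derived from $D_i$ alone.

A derivation of (7) therefore proceeds in rounds. First the lower word is called. It consumes $D_0$, loses its first letter $e$ and produces $D_e$. Then the upper word is called. It loses its first letter $f$, requires $D_e\Rightarrow D_f$ and produces $D_0$. Thus $e\le f$ in every round.

Suppose one of the two carried words is finite. A finite lower word ends in $Z^*=\Theta\multimap\tilde q\multimap D_0\multimap s$. This can be called only with $D_0$ present and only when the upper hypothesis has head $\tilde q$, that is, has no letters left. A finite upper word ends in a type with head $\tilde q$, which cannot consume a further $D_e$. So both words are finite and have the same length, and $w\sqsubseteq v$.

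Finally suppose both are infinite. We count links as in Roorda's interpolation argument [15], also used by Pentus [12]. In a derivation of $R_m(w(Z))\Rightarrow X$, at most $|X|$ occurrences of $a$ in the antecedent are linked to $X$. Rename all the others to a fresh atom. The cuts and substitutions above then give a derivable variant of (7) with the same renaming in the lower word.

When the renaming is undone, a derivation of this variant is a derivation of (7), and so runs through the rounds. Each round links the $a$ of a lower $D_e$ to the $a$ of an upper $D_f$, which was not renamed. Hence there are at most $|X|+1$ rounds. This is impossible for sufficiently long prefixes. □
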